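\documentclass[oneside]{amsart}
\usepackage{geometry}
\usepackage{mathtools,amssymb,booktabs,enumerate}
\usepackage[comma,sort&compress]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\numberwithin{equation}{section}
\numberwithin{theorem}{section}
\numberwithin{table}{section}

\newcommand{\kFWER}{k\textup{-FWER}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Hn}{\mathcal{H}_0}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\tP}{\hat t_{\mathrm{P}}}
\newcommand{\RP}{\mathcal{R}_{\mathrm{P}}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Bin}{Bin}
\allowdisplaybreaks

\title[Finite-sample $k$-FWER control for replicated signals]{Adaptive detection of replicated signals with finite-sample $k$-family-wise error rate control}
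\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{$k$-FWER, partial conjunction, adaptive filtering, step-up procedure, Poisson tail.}
\subjclass[2020]{62F03, 62J15}

\begin{document}

\begin{abstract}
AdaFilter-AdaBon \citep{Tran2025} tests $m$ partial conjunction hypotheses by combining a data-driven filter with an estimate of the number of true nulls that pass it. Its $k$-family-wise error rate ($k$-FWER) guarantee is asymptotic and requires $k$ to grow linearly in $m$. We prove that, once the estimated count is floored at one, the procedure controls the $k$-FWER under independence for every $m$ and every $k$, at levels $\alpha\le1/8$ and tuning parameters $\theta\le1/2$. Neither the floor nor the bound on $\theta$ can be dropped. We then introduce AdaFilter-AdaPois, which replaces the error budget $k\alpha$ by the $\alpha$-quantile of the Gamma$(k,1)$ distribution. For $k=10$ and $\alpha=0.05$ this budget is more than ten times larger. The worst-case $k$-FWER of AdaFilter-AdaPois under independence is exactly $\alpha$ for all $\alpha\le1/4$, so the budget cannot be raised. Finally, under a weak dependence condition, we extend the asymptotic guarantee of the unmodified AdaFilter-AdaBon to every sequence $k=k(m)$, including $k=1$.
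\end{abstract}

\maketitle

\section{Introduction}
A finding is more credible when it appears in several independent studies. Partial conjunction (PC) testing \citep{Benjamini2008} makes this precise: given $n$ studies of a feature, one tests the null hypothesis that fewer than $u$ of them contain a signal. When $m$ features are screened at once, direct multiplicity corrections of PC $p$-values have little power. The AdaFilter-Bon procedure of \citet{Wang2022} recovers much of it by correcting only for the features that pass a data-driven filter.

Many features that pass the filter are false nulls, and need no correction. \citet{Tran2025} therefore proposed \textbf{AdaFilter-AdaBon}, which estimates the post-filter null proportion. Its target is the $k$-family-wise error rate ($k$-FWER) of \citet{Lehmann2005}, the probability of $k$ or more false discoveries. The main theorem of that paper gives asymptotic control at level $\alpha$ under weak dependence, provided that $k=\omega m$ for a constant $\omega>0$. It covers no finite $m$ and no fixed $k$, although the accompanying simulations use $k=1$, $5$ and $10$. Moreover, the procedure is calibrated by Markov's inequality, and the error rates reported there for $k=5$ and $10$ are close to zero.

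In this paper, we strengthen that theorem in three ways.
\begin{enumerate}[\indent(1)]
\item Under independence, AdaFilter-AdaBon with its estimated count floored at one controls the $k$-FWER for all $m$ and $k$, when $\alpha\le1/8$ and the tuning parameter satisfies $\theta\le1/2$ (Theorem~\ref{thm:finite}). Removing the floor adds at most $\theta^k$ to the bound. At $\theta=1/2$ and $\alpha=0.05$, the unmodified procedure has finite-sample control if and only if $k\ge5$.
\item A new procedure, \textbf{AdaFilter-AdaPois}, has an exact Poisson bound on its $k$-FWER (Theorem~\ref{thm:pois}). Its error budget is the largest possible, and exceeds that of AdaFilter-AdaBon by a factor that tends to $1/\alpha$ as $k$ grows.
\item Under weak dependence, expressed as a variance bound, the unmodified AdaFilter-AdaBon is asymptotically valid for every sequence $k(m)$. In the regime $k=\omega m$, its $k$-FWER tends to zero under the original assumption alone (Theorem~\ref{thm:asymp}).
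\end{enumerate}

The closest finite-sample results are of two kinds. For $k=1$, \citet{Wang2022} give a step-down version of AdaFilter-Bon, which \citet{Tran2026} sharpens with \v{S}id\'ak corrections. For $k\ge2$, \citet[Theorem~2.1]{Tran2025} treats AdaFilter-Bon, which uses the Markov calibration and no null proportion estimate. Null proportion estimates have also been combined with other selection rules \citep{Bogomolov2018,Dickhaus2024}. Two ideas that we use come from single-study testing. Keeping the estimate away from zero to obtain finite-sample control goes back to \citet{Storey2004}; see also \citet{Guo2009}. Replacing Markov's inequality under independence is due to \citet{GuoRomano2007}, who use binomial tails in a step-down procedure, and to \citet{Sarkar2008}, who uses $k$-fold joint probabilities in a step-up procedure. As far as we know, neither finite-sample control for AdaFilter-AdaBon nor a sharp calibration of an AdaFilter procedure for $k\ge2$ was previously available.

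Section~\ref{sec:problem} sets up the problem and recalls AdaFilter-AdaBon. Section~\ref{sec:main} defines the procedures and states the results. Section~\ref{sec:num} compares the error budgets numerically, and Section~\ref{sec:discussion} gives a step-down extension and lists what remains open. The proofs are in the appendices.

\section{Problem formulation}\label{sec:problem}
\subsection{Problem statement}
For each feature $i\in\{1,\dots,m\}$ and study $j\in\{1,\dots,n\}$, we observe a $p$-value $P_{ij}$ for a null hypothesis $H_{ij}$. If $H_{ij}$ is true, then $\Pr(P_{ij}\le t)\le t$ for $t\in[0,1]$. The $n$ studies are independent. We call $(P_{i1},\dots,P_{in})$ the \textit{row} of feature $i$. For a fixed $u\in\{2,\dots,n\}$, the PC null $H_i^{u/n}$ states that at most $u-1$ of $H_{i1},\dots,H_{in}$ are false. Let $\Hn$ be the set of features whose PC null is true, and let $m_0=|\Hn|$. A rejection set $\cR$ has
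\[
\kFWER(\cR)\equiv\Pr(|\cR\cap\Hn|\ge k),
\]
and we want this to be at most a given level $\alpha$.

\subsection{$k$-FWER procedures for replicability analysis}
Let $P_{i(1)}\le\dots\le P_{i(n)}$ be the ordered entries of row $i$. AdaFilter procedures use the filtering and PC $p$-values
\[
F_i\equiv(n-u+1)P_{i(u-1)},\qquad S_i\equiv(n-u+1)P_{i(u)}.
\]
They satisfy $F_i\le S_i$ and the following inequality \citep[Lemma~4.1]{Wang2022}; see also \citet[Lemma~3.2]{Tran2025}.

\begin{lemma}[Conditional validity]\label{lem:cv}
If $i\in\Hn$, then $\Pr(S_i<t)\le t\Pr(F_i<t)$ for all $t\in[0,1]$.
\end{lemma}

Our upper bounds use no other property of the law of a single pair $(F_i,S_i)$. They therefore also hold for the smaller \v{S}id\'ak statistics of \citet[Theorem~3.2]{Tran2026}.

For $t\in[0,1]$ and $\theta\in(0,1]$, define
\[
N_\theta(t)\equiv\sum_{i=1}^m I\{F_i<t,\ S_i\ge\theta t\},\qquad
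M(t)\equiv\sum_{i\in\Hn}I\{F_i<t\},\qquad
V(t)\equiv\sum_{i\in\Hn}I\{S_i<t\}.
\]
Only $N_\theta$ is observable. Since $F_i\le S_i$,
\begin{equation}\label{eq:count}
N_\theta(t)\ge M(t)-V(\theta t)\ge0.
\end{equation}
All three counts are left-continuous in $t$, so the maxima in the definitions below are attained.

\begin{definition}[AdaFilter-AdaBon; \citealp{Tran2025}]\label{def:adabon}
Given $k\in\mathbb N$ and $\alpha,\theta\in(0,1)$, reject the set $\cR_\theta\equiv\{i:S_i<\hat t_\theta\}$, where
\[
\hat t_\theta\equiv\max\left\{t\in[0,1]:\ t\cdot\frac{N_\theta(t)}{1-\theta t}\le k\alpha\right\}.
\]
\end{definition}

The recommended value of $\theta$ is $1/2$. We call the right-hand side $k\alpha$ the \textit{budget}. The next assumption is the part of Assumption~1 of \citet{Tran2025} that concerns true nulls.

\begin{assumption}\label{ass:limits}
As $m\to\infty$, $m_0/m$ has a positive limit. For each $t\in(0,1]$, almost surely $M(t)/m_0\to\tilde F_0(t)$ and $V(t)/m_0\to\tilde S_0(t)$, where $\tilde F_0$ and $\tilde S_0$ are continuous and $0<\tilde S_0(t)\le t\tilde F_0(t)$.
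\end{assumption}

Theorem~3.3 of \citet{Tran2025} assumes in addition similar limits for the false nulls, a feasibility condition on the limiting threshold, and $k=\omega m$ with $\omega\in(0,1)$. It concludes that the limit superior of the $k$-FWER is at most $\alpha$.

\subsection{Preview of contribution}
For fixed $k$, the threshold $\hat t_\theta$ tends to zero, where the limits in Assumption~\ref{ass:limits} are too coarse to count false discoveries. The leave-one-out proof for AdaFilter-Bon does not apply either, because $\hat t_\theta$ depends on the $S_i$ and $N_\theta$ is not monotone.

We instead compare the threshold with a family of unobservable thresholds $\tau_l$. Each is computed from the filtering $p$-values of the true nulls, as if $l$ of those nulls had been removed from the count. If the procedure errs, then $V(\tau_l)=l$ for some $l$ that is not too small. Conditionally on the filter, this event has at most a binomial point probability. Summing point probabilities, rather than tail probabilities, is accurate enough to give the exact Poisson tail.

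\section{Floored AdaFilter-AdaBon and AdaFilter-AdaPois}\label{sec:main}
\subsection{Methodology}
The first procedure agrees with AdaFilter-AdaBon unless $N_\theta(\hat t_\theta)=0$, that is, unless AdaFilter-AdaBon estimates that no true null has passed the filter.

\begin{definition}[Floored AdaFilter-AdaBon]\label{def:floor}
Given $k\in\mathbb N$ and $\alpha,\theta\in(0,1)$, reject the set $\cR^+_\theta\equiv\{i:S_i<\hat t^+_\theta\}$, where
\[
\hat t^+_\theta\equiv\max\left\{t\in[0,1]:\ t\cdot\frac{N_\theta(t)\vee1}{1-\theta t}\le k\alpha\right\}.
\]
\end{definition}

The second procedure removes every rejected feature from the count, adds an offset of $2k$, and uses a larger budget. Let
\[
Q_k(\lambda)\equiv\sum_{l\ge k}e^{-\lambda}\frac{\lambda^l}{l!},
\]
and let $\lambda_{k,\alpha}$ solve $Q_k(\lambda)=\alpha$. Equivalently, $\lambda_{k,\alpha}$ is the $\alpha$-quantile of the Gamma$(k,1)$ distribution.

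\begin{definition}[AdaFilter-AdaPois]\label{def:pois}
Given $k\in\mathbb N$ and a budget $\lambda>0$, reject the set $\RP\equiv\{i:S_i<\tP\}$, where
\[
\tP\equiv\max\left\{t\in[0,1]:\ t\cdot\bigl(N_1(t)+2k\bigr)\le\lambda\right\}.
\]
For a target level $\alpha$, take $\lambda=\lambda_{k,\alpha}$.
\end{definition}

Given the pairs $(F_i,S_i)$, both thresholds can be found in $O(m\log m)$ time by sorting the jump points of the count.

\subsection{Finite-sample results}\label{sec:finite}
The following assumption is weaker than the independence of all $p$-values required by the finite-sample theorems of \citet{Wang2022} and \citet{Tran2025,Tran2026}, since it places no condition on the rows of false PC nulls.

\begin{assumption}\label{ass:indep}
The rows of the features in $\Hn$ are mutually independent.
\end{assumption}

\begin{theorem}[Finite-sample control for AdaFilter-AdaBon]\label{thm:finite}
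Suppose Assumption~\ref{ass:indep} holds, $\theta\le1/2$ and $\alpha\le1/8$. Then, for all $m$ and $k$,
\begin{equation}\label{eq:finite}
\kFWER(\cR^+_\theta)\le\alpha\qquad\text{and}\qquad\kFWER(\cR_\theta)\le\alpha+\theta^k.
\end{equation}
If $k\ge4$, then $\alpha$ can be replaced by $2\alpha/3$ on both right-hand sides.

Conversely, let $u=n$. There are independent valid $p$-values for which:
\begin{enumerate}[\indent(i)]
\item $\kFWER(\cR_\theta)\ge\theta^k$, for any given $m\ge k$ and all $\alpha,\theta\in(0,1)$;
\item $\kFWER(\cR^+_\theta)>\alpha$, for $k=1$, any given $m\ge2$ and $\theta>1/2$, and all sufficiently small $\alpha$.
\end{enumerate}
\end{theorem}

Thus the value $\theta=1/2$, which \citet{Tran2025} chose on empirical grounds, is the largest for which the first bound holds. The theorem also decides when the floor is needed at the usual settings.

\begin{corollary}[The default settings]\label{cor:default}
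Let $\theta=1/2$ and $\alpha=0.05$. The unmodified AdaFilter-AdaBon controls the $k$-FWER at level $\alpha$ for all $m$, $n$, $u$ and all distributions satisfying Assumption~\ref{ass:indep} if and only if $k\ge5$.
\end{corollary}

Both statements are proved in Appendix~\ref{app:finite}. Our next result removes the loss caused by Markov's inequality.

\begin{theorem}[Exact control for AdaFilter-AdaPois]\label{thm:pois}
Suppose Assumption~\ref{ass:indep} holds and $0<\lambda\le k-2/3$. Then, for all $m$,
\[
\kFWER(\RP)\le Q_k(\lambda).
\]
For every $n$ and $u$, the supremum of the left-hand side over $m$ and over these distributions equals $Q_k(\lambda)$. If $\alpha\le1/4$, then $\lambda_{k,\alpha}\le k-2/3$, so the budget $\lambda_{k,\alpha}$ gives a worst-case $k$-FWER of exactly $\alpha$.
\end{theorem}

The proof is in Appendix~\ref{app:pois}. It also shows that no other fixed offset, and no other estimate of the null count that is bounded by $m$, permits a budget above $\lambda_{k,\alpha}$.

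\subsection{Asymptotic results}\label{sec:asymp}
We now allow dependence between features, and measure it by a variance inflation factor $D\ge1$.

\begin{assumption}\label{ass:var}
For all $t\in[0,1]$, $\Var M(t)\le D\,\E M(t)$ and $\Var V(t)\le D\,\E V(t)$.
\end{assumption}

Let $\rho_{i\ell}$ be the maximal correlation between rows $i$ and $\ell$. Indicators of events determined by these rows, with probabilities $p$ and $p'$, have covariance at most $\rho_{i\ell}(p+p')/2$. Hence Assumption~\ref{ass:var} holds whenever $\max_i\sum_\ell\rho_{i\ell}\le D$. This covers independent blocks of at most $D$ features, as well as $\rho$-mixing sequences with summable coefficients.

\begin{theorem}[AdaFilter-AdaBon under weak dependence]\label{thm:asymp}
Fix $\alpha,\theta\in(0,1)$. Both $k$ and $D$ may depend on $m$.
\begin{enumerate}[\indent(a)]
\item Under Assumption~\ref{ass:var}, for all $m$, $k$, $\delta\in(0,1]$ and $\eta\in(0,1)$,
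\[
\kFWER(\cR_\theta)\le\frac{\alpha+\eta}{1-\eta}+\frac{250\,D\delta}{(1-\theta)^3\eta^3k}+\Pr(\hat t_\theta>\delta).
\]
Consequently, $\limsup_{m}\kFWER(\cR_\theta)\le\alpha$ if $D\hat t_\theta/k\to0$ in probability.
\item Under Assumptions~\ref{ass:limits} and~\ref{ass:var} with $D$ bounded, $\limsup_m\kFWER(\cR_\theta)\le\alpha$ for every sequence $k(m)$ of positive integers.
\item We have $\kFWER(\cR_\theta)\to0$ if Assumption~\ref{ass:var} holds and $k/D\to\infty$, or if Assumption~\ref{ass:limits} holds and $\liminf_m k/m>0$.
\end{enumerate}
\end{theorem}

The second case of (c) contains the setting of \citet[Theorem~3.3]{Tran2025}. It rests on an almost sure bound that appears in the proof given there under the additional assumptions. The other statements need a different argument.

AdaFilter-AdaPois also tolerates local dependence, provided that very small null $p$-values do not occur in clusters.

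\begin{corollary}[AdaFilter-AdaPois under local dependence]\label{cor:local}
Fix $k$, $D$ and $\alpha\le1/4$, and take $\lambda=\lambda_{k,\alpha}$. Suppose Assumption~\ref{ass:limits} holds, and that:
\begin{enumerate}[\indent(i)]
\item each $i\in\Hn$ lies in a set $B_i\subseteq\Hn$ with $|B_i|\le D$, such that row $i$ is independent of the collection of rows in $\Hn\setminus B_i$;
\item $\Pr(S_i<t,\,S_\ell<t)\le\chi(t)\Pr(S_i<t)$ for all distinct $i,\ell\in\Hn$ and $t\in(0,1]$, where $\chi$ is nondecreasing, does not depend on $m$, and tends to $0$ as $t\downarrow0$.
\end{enumerate}
Then $\limsup_m\kFWER(\RP)\le\alpha$.
\end{corollary}

Theorem~\ref{thm:asymp} and Corollary~\ref{cor:local} are proved in Appendix~\ref{app:asymp}.

\section{Numerical comparison}\label{sec:num}
Table~\ref{tab:budget} lists the two budgets at $\alpha=0.05$. The entries come from gamma quantiles and involve no simulation. By the law of large numbers $\lambda_{k,\alpha}/k\to1$, so the ratio of the budgets tends to $1/\alpha$. For comparison, the single-study step-up procedure of \citet{Sarkar2008} corresponds under independence to the budget $(k!\,\alpha)^{1/k}\sim k/e$.

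\begin{table}[ht]
\centering
\begin{tabular}{lcccccc}
\toprule
$k$ & 1 & 2 & 5 & 10 & 20 & 50\\
\midrule
AdaFilter-AdaBon: $k\alpha$ & 0.05 & 0.10 & 0.25 & 0.50 & 1.00 & 2.50\\
AdaFilter-AdaPois: $\lambda_{k,\alpha}$ & 0.0513 & 0.355 & 1.970 & 5.425 & 13.25 & 38.96\\
$(\lambda_{k,\alpha}-k\alpha)/(2k)$ & 0.0006 & 0.064 & 0.172 & 0.246 & 0.306 & 0.365\\
\bottomrule
\end{tabular}
\medskip
\caption{Budgets at $\alpha=0.05$, and the cutoff in \eqref{eq:dom}.}\label{tab:budget}
\end{table}

The offset $2k$ matters only when the threshold is large. Indeed, $N_1\le N_\theta$ gives $\hat t_\theta(N_1(\hat t_\theta)+2k)\le k\alpha+2k\hat t_\theta$. Hence, for every data set and every $\theta$,
\begin{equation}\label{eq:dom}
\hat t_\theta\le\frac{\lambda_{k,\alpha}-k\alpha}{2k}\quad\Longrightarrow\quad\cR_\theta\subseteq\RP.
\end{equation}
For example, with $k=5$ and $\alpha=0.05$, AdaFilter-AdaPois keeps every discovery of AdaFilter-AdaBon whenever $\hat t_\theta\le0.17$.

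\section{Discussion}\label{sec:discussion}
We have shown that post-filter null proportion estimation is compatible with finite-sample $k$-FWER control for every $k$, and that under independence the budget can be raised to a gamma quantile and no further.

Our conditioning lemma also yields a step-down procedure that is valid at every level. It is a filtered form of the procedure of \citet{GuoRomano2007}, organised by sequential rejection \citep{Goeman2010}.

\begin{definition}\label{def:seq}
Let $\gamma^*(N)\equiv\max\{t\in[0,1]:\Pr(\Bin(N\vee k,t)\ge k)\le\alpha\}$ and $\cR^{(0)}=\emptyset$. For $s\ge1$, put
\[
t_s\equiv\max\Bigl\{t\in[0,1]:\ t\le\gamma^*\Bigl((k-1)\wedge|\cR^{(s-1)}|+\sum_{i\notin\cR^{(s-1)}}I\{F_i<t\}\Bigr)\Bigr\}
\]
and $\cR^{(s)}\equiv\cR^{(s-1)}\cup\{i:S_i<t_s\}$. Reject the set $\cR^{(m)}$.
\end{definition}

\begin{corollary}[Step-down control]\label{cor:seq}
Under Assumption~\ref{ass:indep}, $\kFWER(\cR^{(m)})\le\alpha$ for all $m$, $k$ and $\alpha\in(0,1)$.
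\end{corollary}

The proof is in Appendix~\ref{app:seq}. With $k=1$ and the \v{S}id\'ak statistics, Definition~\ref{def:seq} is the AdaFilter-SeqSid procedure of \citet{Tran2026}, so the corollary extends that guarantee to every $k$. We do not claim that our step-up procedures dominate AdaFilter-SeqSid at $k=1$, where the Markov calibration loses little.

Three questions remain open. We do not know whether Theorem~\ref{thm:finite} holds for $\alpha>1/8$. We have not determined the smallest offset for which Theorem~\ref{thm:pois} is true. Finally, the constants in Theorem~\ref{thm:asymp}(a) are too large for practical use at moderate $m$, and a sharp finite-sample bound under dependence would be valuable.

\appendix
\section{Results and proofs relating to Section~\ref{sec:finite}}
\subsection{Technical lemmas for proving Theorems~\ref{thm:finite} and~\ref{thm:pois}}
Assumption~\ref{ass:indep} holds throughout this appendix. A \textit{rule} is a nonincreasing function $\gamma:\{0,1,\dots\}\to[0,1]$. Since $M$ is nondecreasing and left-continuous, $\{t\in[0,1]:t\le\gamma(M(t))\}$ is a closed interval containing $0$. We write $\tau[\gamma]$ for its right endpoint. We also write $b(l;L,p)\equiv\binom Ll p^l(1-p)^{L-l}$.

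The first lemma extends the leave-one-out argument of \citet{Wang2022} to all retained features at once.

\begin{lemma}[Conditioning on the filter]\label{lem:cond}
Let $\tau=\tau[\gamma]$ and $A=\{i\in\Hn:F_i<\tau\}$. Let $\cF_\tau$ be the $\sigma$-field generated by $A$ and the pairs $(F_i,S_i)$, $i\in\Hn\setminus A$. Then $\tau$ and $M(t\vee\tau)$, $t\in[0,1]$, are $\cF_\tau$-measurable. Given $\cF_\tau$, the pairs $(F_i,S_i)$, $i\in A$, are independent, and each has its original law conditioned on $F_i<t$, evaluated at $t=\tau$.
\end{lemma}
\begin{proof}
Fix $B\subseteq\Hn$. Put $M_B(t)=|B|+\sum_{i\in\Hn\setminus B}I\{F_i<t\}$ and $\tau_B=\max\{t\in[0,1]:t\le\gamma(M_B(t))\}$. Since $M_B\ge M$, we have $\tau_B\le\tau$. If $F_i<\tau$ for all $i\in B$, then $M_B(\tau)=M(\tau)$, and so $\tau_B=\tau$. In particular this holds if $F_i<\tau_B$ for all $i\in B$. Therefore
\[
\{A=B\}=\{F_i<\tau_B\text{ for all }i\in B\}\cap\{F_i\ge\tau_B\text{ for all }i\in\Hn\setminus B\}.
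\]
On this event, $\tau=\tau_B$ and $M=M_B$ on $[\tau,1]$, which gives the measurability claims. Both $\tau_B$ and the second event on the right depend only on the features in $\Hn\setminus B$. Given those features, the first event is a product event for the independent pairs indexed by $B$. This gives the conditional law.
\end{proof}

\begin{lemma}[Binomial bounds]\label{lem:bin}
Let $\tau=\tau[\gamma]$, $L=M(\tau)$ and $l\ge1$. Then
\begin{equation}\label{eq:tail}
\Pr(V(\tau)\ge l\mid\cF_\tau)\le\sum_{j=l}^{L}b(j;L,\tau)\le\binom Ll\tau^l.
\end{equation}
If $p$ is $\cF_\tau$-measurable, then on the event that $L\ge l$, $\tau\le p<1$ and $Lp\le l$,
\begin{equation}\label{eq:point}
\Pr(V(\tau)=l\mid\cF_\tau)\le b(l;L,p).
\end{equation}
\end{lemma}
\begin{proof}
By Lemmas~\ref{lem:cv} and~\ref{lem:cond}, $V(\tau)$ is conditionally a sum of $L$ independent Bernoulli variables $X_i$ with means $p_i\le\tau$. Stochastic domination and a union bound give \eqref{eq:tail}.

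For \eqref{eq:point}, let the means range over $[0,p]$ and put $W=\sum_{j\ne i}X_j$. The probability $\Pr(\sum_jX_j=l)$ is affine in $p_i$, with slope $\Pr(W=l-1)-\Pr(W=l)$. This slope is nonnegative, because
\[
l\Pr(W=l)=\sum_{j\ne i}\frac{p_j}{1-p_j}\Pr(W=l-1,X_j=0)\le\frac{p(L-l)}{1-p}\Pr(W=l-1)\le l\Pr(W=l-1).
\]
Raising the means to $p$ one at a time proves the claim.
\end{proof}

\begin{lemma}[Reduction to exact counts]\label{lem:exact}
Let $\gamma_h\le\gamma_{h+1}\le\cdots$ be rules, and let $\tau_l=\tau[\gamma_l]$. If some $t\in[0,1]$ satisfies $V(t)\ge h$ and $t\le\gamma_{V(t)}(M(t))$, then $V(\tau_l)=l$ for some $l\ge h$.
\end{lemma}
\begin{proof}
For $l=V(t)$ we have $t\le\tau_l$, so $V(\tau_l)\ge l$. Take the largest $l\ge h$ with $V(\tau_l)\ge l$. Then $l\le V(\tau_l)\le V(\tau_{l+1})\le l$.
\end{proof}

\begin{lemma}[A zero estimate]\label{lem:zero}
If $\theta\le1/2$, then $\Pr\bigl(V(\theta t)=M(t)\ge k\text{ for some }t\in[0,1]\bigr)\le\theta^k$.
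\end{lemma}
\begin{proof}
Let $\nu_j=\max\{t\in[0,1]:M(t)\le j\}$. This is $\tau[\gamma]$ for the rule $\gamma(L)=I\{L\le j\}$. If $V(\theta t)=M(t)=j$, then $t\le\nu_j$, and hence $V(\theta\nu_j)=M(\nu_j)=j$. Condition on $\cF_{\nu_j}$, and apply Lemma~\ref{lem:cv} at $\theta\nu_j$ to each of the $j$ retained features. This gives
\[
\Pr\bigl(V(\theta\nu_j)=j\mid\cF_{\nu_j}\bigr)\le(\theta\nu_j)^j\Pr\bigl(M(\theta\nu_j)=j\mid\cF_{\nu_j}\bigr).
\]
The probability in the lemma is therefore at most $\E\sum_{j\in J}(\theta\nu_j)^j$, where $J=\{j\ge k:M(\theta\nu_j)=j\}$.

Suppose $J$ is nonempty, and list it as $j_1>\dots>j_r$. Since $M(\theta\nu_{j_i})>j_{i+1}$, we have $\nu_{j_{i+1}}<\theta\nu_{j_i}$. By induction, $\theta\nu_{j_i}\le\theta^i$. Also $ij_i\ge i(k+r-i)\ge k+r-1$. Hence the sum over $J$ is at most $r\theta^{k+r-1}\le\theta^k$.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:finite} and Corollary~\ref{cor:default}}\label{app:finite}
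\begin{proof}[Proof of Theorem~\ref{thm:finite}]
Put $\xi=\theta k\alpha$ and $\sigma=\xi/(1+\xi)$. For every integer $N$, let
\[
c_N=\frac{k\alpha}{(N\vee1)+\xi},\qquad d_N=\min\{1/2,\ \theta c_N\}.
\]
Consider the event
\[
E=\bigl\{V(t)\ge k\text{ and }t\le c_{M(t)-V(\theta t)}\text{ for some }t\in[0,1]\bigr\}.
\]
By \eqref{eq:count}, $V(\hat t^+_\theta)\ge k$ implies $E$. Likewise, $V(\hat t_\theta)\ge k$ implies $E$ if $N_\theta(\hat t_\theta)\ge1$, and implies the event in Lemma~\ref{lem:zero} otherwise. For the upper bounds it thus suffices to prove $\Pr(E)\le\alpha$, and $\Pr(E)\le2\alpha/3$ when $k\ge4$.

We use two facts. First, since $M(\theta t)\le M(t)$,
\begin{equation}\label{eq:shrink}
\text{if $t$ witnesses $E$, then $s=\theta t$ satisfies }s\le d_{M(s)-V(s)}.
\end{equation}
Second, if $\xi\le1$, then $d_N=\xi/((N\vee1)+\xi)$, and for $l\ge1$ and $N\ge0$,
\begin{equation}\label{eq:geom}
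(N+l)d_N\le l\qquad\text{and}\qquad b(l;N+l,d_N)\le(l+1)\sigma^l(1-\sigma).
\end{equation}
The first inequality holds because $\xi\le l$. For the second, when $N\ge1$,
\[
b(l;N+l,d_N)=\frac{\xi^l}{l!}\Bigl(1+\frac\xi N\Bigr)^{-N}\prod_{j=1}^l\frac{N+j}{N+\xi}.
\]
Every factor is nonincreasing in $N$, and the value at $N=1$ is the claimed bound. When $N=0$, the probability is $\sigma^l$, and $(l+1)(1-\sigma)\ge1$.

\medskip\noindent\textit{Step 1: $k=1$.}
Let $\tau=\tau[L\mapsto c_L]$, and let $t$ witness $E$. If $V(\theta t)=0$, then $t\le c_{M(t)}$, so $t\le\tau$. Otherwise $s=\theta t$ has $V(s)\ge1$ and $s\le d_{M(s)-V(s)}\le\sigma$. On $\{\tau\ge\sigma\}$, both cases give $V(\tau)\ge1$. Since $Lc_L\le\alpha$, \eqref{eq:tail} yields
\begin{equation}\label{eq:large}
\Pr(E,\ \tau\ge\sigma)\le\alpha\Pr(\tau\ge\sigma).
\end{equation}
On $\{\tau<\sigma\}$, both cases satisfy the hypothesis of Lemma~\ref{lem:exact} with $h=1$ and
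\[
\gamma_l(L)=\max\{\sigma\wedge c_L,\ d_{L-l}\}\le\sigma.
\]
The event $\{\tau<\sigma\}=\{\sigma>c_{M(\sigma)}\}$ belongs to $\cF_{\tau_l}$, because $\tau_l\le\sigma$. Also $L\gamma_l(L)\le l$ for $L\ge l$. Hence \eqref{eq:point} gives
\begin{equation}\label{eq:small}
\Pr(E,\ \tau<\sigma)\le\Pr(\tau<\sigma)\sum_{l\ge1}w_l,\qquad w_l\equiv\sup_{L\ge l}b(l;L,\gamma_l(L)).
\end{equation}
It remains to show that $\sum_lw_l\le\alpha$.

Since $\theta\le1/2$, we have $d_{L-1}\le c_L$ for $L\ge1$, and so $\gamma_1(L)=\sigma\wedge c_L$. Put $y=(\xi+2\alpha)/(3+\xi)\le\alpha$. For $L=1$ and $L=2$, the quantity $b(1;L,\gamma_1(L))$ is at most $\sigma$ and $2\xi/(1+\xi)^2$, respectively. Both are at most $\alpha/(1+\alpha)$, because $\xi\le\alpha/2$. For $L\ge3$, it is at most
\[
Lc_L(1-c_L)^{L-1}\le\alpha\exp\Bigl(-\frac{\xi+(L-1)\alpha}{L+\xi}\Bigr)\le\alpha e^{-y}.
\]
Thus $w_1\le\alpha/(1+y)$, and
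\begin{equation}\label{eq:slack1}
\alpha-w_1\ge\frac{\alpha(\xi+2\alpha)}{3+2\xi+2\alpha}\ge\frac{(2+\theta)\alpha^2}{3(1+\alpha)}.
\end{equation}
For $l\ge2$, \eqref{eq:geom} and $Lc_L\le\alpha$ give $w_l\le\max\{\alpha^l/l!,\ (l+1)\sigma^l(1-\sigma)\}$. In both sequences the ratio of successive terms is at most $2\alpha/3$. Therefore
\begin{equation}\label{eq:rest1}
\sum_{l\ge2}w_l\le\frac{\alpha^2}{1-2\alpha/3}\max\Bigl\{\frac12,\ \frac{3\theta^2}{(1+\theta\alpha)^3}\Bigr\}.
\end{equation}
We compare each entry of the maximum with \eqref{eq:slack1}. For the first, $\alpha\le1/8$ gives
\[
\frac1{2(1-2\alpha/3)}\le\frac6{11}<\frac{16}{27}\le\frac{2+\theta}{3(1+\alpha)}.
\]
For the second, $\theta^2(1+\theta\alpha)^{-3}(2+\theta)^{-1}$ increases on $(0,1/2]$, so it suffices to take $\theta=1/2$. The required inequality is then $0.9(1+\alpha)\le(1+\alpha/2)^3(1-2\alpha/3)$. It holds because the right-hand side is at least $1+5\alpha/6-\alpha^2$. Hence $\sum_lw_l\le\alpha$, and \eqref{eq:large} and \eqref{eq:small} give $\Pr(E)\le\alpha$.

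\medskip\noindent\textit{Step 2: a decomposition for $k\ge2$.}
Let $\beta\in\{1/2,3/4\}$ and $h=\lfloor\beta k\rfloor+1$. Write $E=E_1\cup E_2$, where $E_1$ has a witness with $V(\theta t)<h$ and $E_2$ has one with $V(\theta t)\ge h$.

On $E_1$ we have $V(\tau)\ge k$ for $\tau=\tau[L\mapsto1\wedge c_{L-h+1}]$. By \eqref{eq:tail} and the inequality of arithmetic and geometric means,
\begin{equation}\label{eq:E1}
\Pr(E_1)\le\sup_{L\ge k}\frac{(k\alpha)^k}{k!}\Bigl(\frac{L-(k-1)/2}{L-\beta k}\Bigr)^k=\frac1{k!}\Bigl(\frac{(k+1)\alpha}{2(1-\beta)}\Bigr)^k.
\end{equation}
By \eqref{eq:shrink} and Lemma~\ref{lem:exact}, with $\tau_l=\tau[L\mapsto d_{L-l}]$,
\begin{equation}\label{eq:E2}
\Pr(E_2)\le\sum_{l\ge h}\Pr(V(\tau_l)=l).
\end{equation}

\medskip\noindent\textit{Step 3: $k\ge2$ and $\xi\le1$.}
Take $\beta=1/2$. Bound the terms of \eqref{eq:E2} by \eqref{eq:point} and \eqref{eq:geom}, and sum the series. Together with \eqref{eq:E1}, this gives
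\begin{equation}\label{eq:explicit}
\Pr(E)\le\frac{((k+1)\alpha)^k}{k!}+(h+1+\xi)\sigma^h.
\end{equation}
Now $(h+1+\xi)\sigma\le(h+1)\xi$ and $\xi\le k\alpha/2\le k/16$. Hence $\Pr(E)\le(a_k+a'_k)\alpha$, where
\[
a_k=\frac{(k+1)^k}{8^{k-1}k!},\qquad a'_k=\frac k2\bigl(\lfloor k/2\rfloor+2\bigr)\min\Bigl\{\frac12,\frac k{k+16}\Bigr\}^{\lfloor k/2\rfloor}.
\]
We have $a_2=9/16$, $a_3=1/6$, $a_4<0.06$ and $a_{k+1}/a_k\le e/8$. Also $a'_2=1/3$, and direct evaluation gives
\[
\begin{array}{c|cccccccc}
k&3&5&7&9&11&13&15&17\\\hline
a'_k\le&0.72&0.57&0.50&0.46&0.44&0.43&0.42&0.34
\end{array}
\]
For odd $k\ge17$, $a'_{k+2}/a'_k\le\frac{19}{17}\cdot\frac{11}{10}\cdot\frac12<1$. For even $k$, $a'_k\le a'_{k+1}$. Thus $a_k+a'_k<0.9$ for $k=2,3$, and $a_k+a'_k<2/3$ for $k\ge4$.

\medskip\noindent\textit{Step 4: $\xi>1$.}
Here $k>2/\alpha\ge16$. Take $\beta=3/4$. Since $(k+1)^k/k!\le e^k$, \eqref{eq:E1} gives
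\[
\Pr(E_1)\le(2e\alpha)^k\le2e(e/4)^{16}\alpha<0.02\,\alpha.
\]
Let $l\ge h$, suppose $N=M(\tau_l)-l\ge0$, and put $d=d_N$. Then $\tau_l\le d\le1/2$ and $Nd\le\xi(1-d)$. By \eqref{eq:tail} and Markov's inequality for $5^{\Bin(N+l,d)}$,
\[
\Pr(V(\tau_l)=l\mid\cF_{\tau_l})\le5^{-l}(1+4d)^{N+l}\le\Bigl(\frac{1+4d}5\Bigr)^le^{4\xi(1-d)}\le(3/5)^le^{2\xi}.
\]
The last step holds because $l\ge3\xi$, which makes the preceding expression nondecreasing in $d\in[0,1/2]$. Since $\frac34\log\frac53>0.383$, $2\xi\le k\alpha$ and $k>2/\alpha$, \eqref{eq:E2} gives
\[
\Pr(E_2)\le\tfrac52e^{-k(0.383-\alpha)}\le\tfrac52e^{2-0.766/\alpha}\le0.33\,\alpha.
\]
For the final inequality, $\alpha^{-1}e^{-0.766/\alpha}$ increases on $(0,1/8]$, so it suffices to check $\alpha=1/8$. Thus $\Pr(E)\le0.35\,\alpha$. This completes the upper bounds.

\medskip\noindent\textit{Step 5: the converse statements.}
Let $u=n$. Give each true PC null $n-1$ false base hypotheses with $p$-value $0$, and one true base hypothesis with an independent uniform $p$-value. Then $F_i=0$ and $S_i$ is uniform. Let all $p$-values of the other features be $0$.

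For (i), take $m_0=k$. With probability $\theta^k$, every true null has $S_i<\theta$. In that case $N_\theta(1)=0$, so $\hat t_\theta=1$ and all $k$ true nulls are rejected.

For (ii), take $k=1$ and $m_0=2$. If either true null has $S_i<\theta c_1$, then $N_\theta(c_1)\le1$. Hence $\hat t_\theta^+\ge c_1$, and that null is rejected. This has probability $1-(1-\theta c_1)^2$, which is $(2\theta+o(1))\alpha$ as $\alpha\to0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:default}]
For $k\le4$ we have $\theta^k\ge1/16>\alpha$, so control fails by Theorem~\ref{thm:finite}(i). For $k\ge6$, the $k$-FWER is at most $2\alpha/3+1/64<\alpha$. For $k=5$ we have $\xi=1/8$, $\sigma=1/9$ and $h=3$. By \eqref{eq:explicit} and Lemma~\ref{lem:zero}, the $k$-FWER is at most $0.3^5/120+4.125/729+1/32<0.037$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:pois}}\label{app:pois}
\begin{proof}[\unskip\nopunct]
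Write $q_l=e^{-\lambda}\lambda^l/l!$. For $l\ge k$, define
\[
\gamma_l(L)=\frac{\lambda}{(L-l)_++2k},\qquad\tau_l=\tau[\gamma_l]>0,\qquad x_l=\frac\lambda{\tau_l}\ge2k.
\]
By \eqref{eq:count}, $\tP\cdot(M(\tP)-V(\tP)+2k)\le\lambda$. Lemma~\ref{lem:exact} therefore gives
\begin{equation}\label{eq:sum}
\kFWER(\RP)\le\sum_{l\ge k}\Pr(V(\tau_l)=l).
\end{equation}

\medskip\noindent\textit{Step 1: comparison with Poisson probabilities.}
For $x\ge2k$, put
\[
\psi_l(x)=e^\lambda\Bigl(1-\frac\lambda x\Bigr)^{x-2k}\prod_{j=1}^l\Bigl(1+\frac{j-2k}x\Bigr).
\]
We claim that $\Pr(V(\tau_l)=l\mid\cF_{\tau_l})\le q_l\psi_l(x_l)$. Let $N=M(\tau_l)-l$. If $N<0$, the probability is zero. Otherwise $0\le N\le x_l-2k$ and $(N+l)\tau_l\le(N+l)\lambda/(N+2k)\le l$. By \eqref{eq:point}, the probability is at most
\[
\frac{\tau_l^l}{l!}(1-\tau_l)^N\prod_{j=1}^l(N+j).
\]
Regard this as a function of a real variable $N\in[0,x_l-2k]$. Its logarithmic derivative is
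\[
\sum_{j=1}^l\frac1{N+j}+\log(1-\tau_l)\ge\frac k{x_l-k}-\frac\lambda{x_l-\lambda}\ge0,
\]
and its value at $N=x_l-2k$ is $q_l\psi_l(x_l)$. This proves the claim. In view of \eqref{eq:sum}, it suffices to prove that, for every realisation of the data,
\begin{equation}\label{eq:goal}
\sum_{l\ge k}q_l\bigl(\psi_l(x_l)-1\bigr)\le0.
\end{equation}

\medskip\noindent\textit{Step 2: the term $l=k$.}
Let $g=(3k-1)/2$, so that $\lambda<g<2k$. By concavity of the logarithm and a power series expansion,
\begin{align*}
\log\psi_k(x)&\le k\log\Bigl(1-\frac gx\Bigr)+(x-2k)\log\Bigl(1-\frac\lambda x\Bigr)+\lambda\\
&=\sum_{p\ge1}\frac1{px^p}\Bigl[\lambda^p\Bigl(2k-\frac{p\lambda}{p+1}\Bigr)-kg^p\Bigr].
\end{align*}
The bracket for $p=1$ increases in $\lambda$. At $\lambda=k-2/3$ it equals $-s$, where $s=(3k+4)/18$. In particular $\lambda(2k-\lambda/2)\le kg$, so the bracket for $p\ge2$ is at most $\lambda^{p-1}kg-kg^p\le0$. Hence $\psi_k(x)\le e^{-s/x}$. Since $s\le7k/18\le7x/36$,
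\begin{equation}\label{eq:slack}
1-\psi_k(x)\ge\frac s{x+s}\ge\frac{6k+8}{43\,x}.
\end{equation}

\medskip\noindent\textit{Step 3: the terms $k<l\le3k-1$.}
For these $l$, $\sum_{j=k+1}^l(j-2k)=(l-k)(l-3k+1)/2\le0$. The inequality $1+z\le e^z$ gives $\psi_l(x)\le\psi_k(x)\le1$. These terms of \eqref{eq:goal} are therefore nonpositive.

\medskip\noindent\textit{Step 4: the terms $l\ge3k$.}
By Steps 2 and 3, $\psi_{3k-1}\le1$. Hence $\psi_l(x)\le\Pi_l(1/x)$, where $\Pi_l(z)=\prod_{j=3k}^l(1+(j-2k)z)$. This polynomial is convex on $[0,\infty)$ and has $\Pi_l(0)=1$. Thus, for $x\ge2k$,
\[
q_l\bigl(\psi_l(x)-1\bigr)\le\frac{2k}x\,q_l\,\Pi_l\Bigl(\frac1{2k}\Bigr)=\frac{2k}x\,q_{3k-1}\Bigl(\frac\lambda{2k}\Bigr)^{l-3k+1}.
\]
Next we compare $x_l$ with $x_k$. The point $t=\lambda/(x_l+l-k)$ is at most $\tau_l$, so
\[
(M(t)-k)_++2k\le(M(\tau_l)-l)_++2k+(l-k)\le x_l+l-k.
\]
Hence $t\le\tau_k$, that is, $x_k\le x_l+l-k$. As $x_l\ge2k$, it follows that $2k/x_l\le(l+k)/x_k$. Writing $l=3k-1+i$, we obtain
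\begin{equation}\label{eq:excess}
\sum_{l\ge3k}q_l\bigl(\psi_l(x_l)-1\bigr)\le\frac{q_kC_k}{x_k},\qquad
C_k\equiv\Bigl(\prod_{j=k+1}^{3k-1}\frac\lambda j\Bigr)\sum_{i\ge1}(4k-1+i)\Bigl(\frac\lambda{2k}\Bigr)^i.
\end{equation}

By \eqref{eq:slack} and \eqref{eq:excess}, inequality \eqref{eq:goal} holds if $C_k\le(6k+8)/43$. Since $C_k$ increases in $\lambda$, we may take $\lambda=k-2/3$. Then
\[
C_1=\frac16\cdot\frac{21}{25}<\frac{14}{43},\qquad C_2=\frac{16}{405}\cdot\frac{17}4<\frac{20}{43}.
\]
For $k\ge3$, every factor of the product is below $1$, and the last four are at most $1/2$, $1/2$, $1/3$ and $1/3$. The series is at most $\sum_{i\ge1}(4k-1+i)2^{-i}=4k+1$. Thus $C_k\le(4k+1)/36<(6k+8)/43$. This proves the upper bound.

\medskip\noindent\textit{Step 5: sharpness.}
Let every feature have $u-1$ false base hypotheses with $p$-value $0$, and $r=n-u+1$ true ones with independent uniform $p$-values. All PC nulls are then true, and $\Pr(S_i<t)=1-(1-t/r)^r\sim t$ as $t\to0$. Since $N_1\le m$, we have $\tP\ge\lambda/(m+2k)$. The binomial variable $V(\lambda/(m+2k))$ converges in law to a Poisson variable with mean $\lambda$. Hence $\liminf_m\kFWER(\RP)\ge Q_k(\lambda)$. The argument applies to every $\lambda>0$, every fixed offset and every count bounded by $m$.

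\medskip\noindent\textit{Step 6: the range of levels.}
We show that $Q_k(k-2/3)>1/4$. For $k=1$ it equals $1-e^{-1/3}>0.28$. The median of the Gamma$(k,1)$ distribution is below $k$ \citep{Chen1986}, so $Q_k(k)\ge1/2$. For $k\ge2$, the derivative $Q_k'(\lambda)=e^{-\lambda}\lambda^{k-1}/(k-1)!$ is at most $1/e$. Hence $Q_k(k-2/3)\ge1/2-2/(3e)>1/4$.
\end{proof}

\section{Results and proofs relating to Section~\ref{sec:asymp}}\label{app:asymp}
\subsection{Technical lemmas for proving Theorem~\ref{thm:asymp}}
\begin{lemma}[Uniform deviations]\label{lem:dev}
Suppose Assumption~\ref{ass:var} holds. Let $Z$ be $M$ or $V$, and let $z(t)=\E Z(t)$. For $\epsilon\in(0,1)$ and $a>0$, each of the following holds simultaneously for all $t\in[0,1]$ with probability at least $1-D/(\epsilon^2a)$:
\[
Z(t)\le(1+3\epsilon)z(t)+3a,\qquad Z(t)\ge(1-2\epsilon)z(t)-2a.
\]
\end{lemma}
\begin{proof}
Let $r=1+\epsilon$ and $y_j=a(r^j-1)/\epsilon$ for $j\ge0$. Then $y_{j+1}=ry_j+a=y_j+ar^j$. The function $z$ is nondecreasing and left-continuous with $z(0)=0$, so $t_j=\max\{t\in[0,1]:z(t)\le y_j\}$ exists. By Chebyshev's inequality,
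\[
\Pr(Z(t_j)>y_{j+1})\le\frac{Dy_j}{(ar^j)^2}\le\frac D{\epsilon ar^j}.
\]
If $t_j<1$, the right limit $Z(t_j+)$ has mean $z_j\ge y_j$ and variance at most $Dz_j$. Therefore
\[
\Pr\bigl(Z(t_j+)<(1-\epsilon)y_j-a\bigr)\le\frac{Dz_j}{(\epsilon z_j+a)^2}\le\frac D{\epsilon ar^j}.
\]
Each of these two bounds sums over $j\ge1$ to $D/(\epsilon^2a)$.

Given $t$, take the least $j\ge1$ with $z(t)\le y_j$. Then $(z(t)-a)/r\le y_{j-1}\le z(t)$. Outside the first family of events,
\[
Z(t)\le y_{j+1}=r^2y_{j-1}+(r+1)a\le(1+3\epsilon)z(t)+3a.
\]
If $j\ge2$ then $t>t_{j-1}$, so outside the second family $Z(t)\ge(1-\epsilon)y_{j-1}-a$. For $j=1$ this is trivial. In both cases $Z(t)\ge(1-2\epsilon)z(t)-2a$.
\end{proof}

\begin{lemma}[A deterministic upper threshold]\label{lem:det}
Suppose Assumption~\ref{ass:var} holds. Let $\theta,\delta\in(0,1]$ satisfy $\kappa\equiv1-\theta\delta>0$. Let $\eta\in(0,1)$, $\lambda>0$ and $\Lambda=(\lambda+\eta k)/(1-\eta)$. Let $T\in[0,1]$ be a random threshold with $TN_\theta(T)\le\lambda(1-\theta T)$. Then there is a constant $t^*\le\delta$ such that $\E V(t^*)\le\Lambda$ and
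\[
\Pr(V(T)\ge k)\le\Pr(V(t^*)\ge k)+\frac{250\,D\delta}{\kappa^3\eta^3k}+\Pr(T>\delta).
\]
\end{lemma}
\begin{proof}
Let $\mu(t)=\E M(t)$ and $t^*=\max\{t\in[0,\delta]:t\mu(t)\le\Lambda\}$. Lemma~\ref{lem:cv} gives $\E V(t^*)\le\Lambda$ and $\E V(\theta t)\le\theta t\mu(t)$. Apply the lower bound of Lemma~\ref{lem:dev} to $M$ and the upper bound to $V$, with $\epsilon=\kappa\eta/5$ and $a=\kappa\eta k/(5\delta)$. Both hold outside an event of probability at most $250D\delta/(\kappa^3\eta^3k)$. When they hold, \eqref{eq:count} gives, for all $t\le\delta$,
\[
tN_\theta(t)\ge(1-\theta t-5\epsilon)\,t\mu(t)-5at\ge(1-\theta t)\bigl[(1-\eta)\,t\mu(t)-\eta k\bigr].
\]
If also $T\le\delta$, then $T\mu(T)\le\Lambda$. Hence $T\le t^*$ and $V(T)\le V(t^*)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:asymp}}
\begin{proof}[\unskip\nopunct]
(a) Apply Lemma~\ref{lem:det} with $T=\hat t_\theta$ and $\lambda=k\alpha$, and note that $\kappa\ge1-\theta$. Markov's inequality gives $\Pr(V(t^*)\ge k)\le(\alpha+\eta)/(1-\eta)$, which proves the bound. If $D\hat t_\theta/k\to0$ in probability, take $\delta=\min\{1,\zeta k/D\}$ with $\zeta>0$. Let $m\to\infty$, then $\zeta\to0$, and then $\eta\to0$.

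(b) Monotone functions that converge pointwise to a continuous limit converge uniformly on compact intervals. Thus, under Assumption~\ref{ass:limits} and for each fixed $\delta\in(0,1)$, almost surely and uniformly in $t\in[\delta,1]$,
\begin{equation}\label{eq:unif}
N_\theta(t)\ge m_0(1-\theta t)\tilde F_0(t)-o(m),\qquad V(t)\le m_0\,t\tilde F_0(t)+o(m).
\end{equation}
If $\hat t_\theta>\delta$, the first inequality forces $k\alpha\ge\delta m_0\tilde F_0(\delta)-o(m)$, and this lower bound tends to infinity. If $\hat t_\theta\le\delta$, then $\hat t_\theta/k\le\delta$. Hence $\limsup_m\hat t_\theta/k\le\delta$ almost surely. Since $\delta$ is arbitrary and $D$ is bounded, part (a) applies.

(c) In the first case, take $\delta=1$ in Lemma~\ref{lem:det}, and choose $\eta$ so that $\rho=(\alpha+\eta)/(1-\eta)<1$. Chebyshev's inequality gives $\Pr(V(t^*)\ge k)\le D\rho/(k(1-\rho)^2)$. The $k$-FWER is therefore $O(D/k)$.

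In the second case, choose $\delta\in(0,1)$ with $\delta<\alpha\liminf_mk/m$. If $\hat t_\theta>\delta$, the two inequalities in \eqref{eq:unif} give $V(\hat t_\theta)\le k\alpha+o(m)$. Otherwise $V(\hat t_\theta)\le V(\delta)\le\delta m+o(m)$. Thus $\limsup_mV(\hat t_\theta)/k\le\alpha<1$ almost surely, and so $\Pr(V(\hat t_\theta)\ge k)\to0$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:local}}
\begin{proof}[\unskip\nopunct]
Condition (i) implies Assumption~\ref{ass:var}, since the covariance of two indicators is at most the mean of either one. As $\lambda\le k$, we have $\tP\le1/2$ and $\tP N_1(\tP)\le\lambda(1-\tP)$. So Lemma~\ref{lem:det} applies to $T=\tP$, with $\theta=1$ and any $\delta\le1/2$. The first inequality in \eqref{eq:unif} also holds for $\theta=1$. On $[\delta,1/2]$ it shows that $N_1$ tends to infinity uniformly, so $\Pr(\tP>\delta)\to0$.

We use the following form of \citet[Theorem~1]{Arratia1989}. Let $X_i$ be indicators with means $p_i$, where each $X_i$ is independent of $\{X_\ell:\ell\notin B_i\}$. Then the probability that $\sum_iX_i$ lies in any given set differs from the corresponding Poisson probability, with the same mean, by at most
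\[
\sum_i\sum_{\ell\in B_i}p_ip_\ell+\sum_i\sum_{\ell\in B_i\setminus\{i\}}\E[X_iX_\ell].
\]
For $X_i=I\{S_i<t^*\}$, $i\in\Hn$, this is at most $D\Lambda(\delta+\chi(\delta))$. Since $\kappa\ge1/2$,
\[
\limsup_m\kFWER(\RP)\le Q_k(\Lambda)+D\Lambda\bigl(\delta+\chi(\delta)\bigr)+\frac{2000\,D\delta}{\eta^3k}.
\]
Let $\delta\to0$ and then $\eta\to0$. The right-hand side tends to $Q_k(\lambda)=\alpha$.
\end{proof}

\section{Additional error control proofs}
\subsection{Proof of Corollary~\ref{cor:seq}}\label{app:seq}
\begin{proof}[\unskip\nopunct]
The function $\gamma^*$ is a rule. Let $\tau=\tau[\gamma^*]$. By \eqref{eq:tail}, $\Pr(V(\tau)\ge k)\le\alpha$. Suppose that $V(\tau)\le k-1$. We show by induction that $\cR^{(s)}\subseteq\{i:S_i<\tau\}$ for all $s$. This is clear for $s=0$. If it holds for $s-1$, then $\cR^{(s-1)}$ contains at most $(k-1)\wedge|\cR^{(s-1)}|$ true nulls. Hence, for every $t$,
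\[
M(t)\le(k-1)\wedge|\cR^{(s-1)}|+\sum_{i\notin\cR^{(s-1)}}I\{F_i<t\}.
\]
Since $\gamma^*$ is nonincreasing, $t_s\le\tau$, which completes the induction. The procedure therefore makes at most $k-1$ false discoveries whenever $V(\tau)\le k-1$.
\end{proof}

\end{document}
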